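# Property-Subset Solvability in Factored SSPs with Deterministic Policies: A Short Complexity Proof via Binary Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining trade-offs between the policies of a stochastic shortest path (SSP) problem requires deciding whether given reachability and cost properties can be satisfied together. For factored tasks and deterministic policies, with reachability evaluated at termination, a theorem of Steinmetz et al. (2024) says that this problem is EXP-complete for one property and NEXP-complete for two or more. We give a short proof of the whole theorem. Its core is a six-line program in which two probability thresholds of 1/2 enforce exponentially many equalities between the policy's decisions. The program is correct because finite binary expansions are unique. This reduction starts from the definition of NEXP and needs no numerical estimates.

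## 1 Introduction

A policy for an SSP often has to meet several requirements at once, such as a bound on fuel consumption and a minimum chance of completing a side task. Steinmetz et al. (2024) explain the space of policies by reporting which such *policy properties* exclude one another. The underlying decision problem is **property-subset solvability (PSS)**. By their Theorem 2, a second property raises its complexity on factored tasks from EXP to NEXP, provided that policies are deterministic.

The closest earlier hardness proofs concern explicitly given state spaces. Feinberg (2000) reduces Hamiltonian cycle to constrained discounted problems. Delgrange et al. (2020) reduce subset sum to two complementary reachability objectives, which together fix a probability exactly. These NP-hardness proofs do not by themselves cover factored tasks. Lifting them takes a NEXP-hard succinct version of the source problem, a task simulating that version, and probabilities and thresholds of polynomial length. The subset-sum reduction, for instance, writes its input numbers into the probabilities and thresholds, and these numbers become exponentially long.

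We avoid the lifting. A policy labels one random position, and is then asked to predict the label it would have given to a second one. The labels determine one binary fraction and the predictions another. All predictions are right exactly when the fractions are equal, and two properties can test this equality. The complementary thresholds are those of Delgrange et al. Comparing two binary fractions through an acceptance probability of exactly 1/2 is a device from undecidability proofs for probabilistic automata (Gimbert and Oualhadj 2010; see Rote 2024 for its history). Our contribution is to combine the two in a direct reduction to PSS. The other three bounds use standard ideas, and we prove them as well.

The version of Steinmetz et al.'s paper from which we worked supports its theorem by an informal discussion and contains no NEXP-hardness reduction. We could not consult any further proof by its authors. Our claim of simplicity is therefore relative to the routes just described.

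## 2 Background

We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise. Input numbers are rationals in binary, and hardness refers to polynomial-time many-one reductions.

### 2.1 Probabilistic Planning

A **planning task** $\tau$ has finitely many finite-domain variables, finitely many actions with non-negative costs, an initial state $s_0$, and a goal $\mathcal G$. States are complete variable assignments, and the goal is a partial one. An action has a precondition and an explicitly listed distribution over outcomes, where the precondition and the outcomes are partial assignments. It is applicable in the states satisfying its precondition, and the drawn outcome overwrites the variables it mentions. We write $\mathcal T(s,a,s')$ for the resulting transition probabilities.

A (deterministic) **policy** $\pi$ is a partial map from states to applicable actions. Its execution starts in $s_0$ and terminates where $\pi$ is undefined. It may continue through goal states. For a partial assignment $G$, let $P^{G,\pi}$ be the probability of terminating in a state satisfying $G$. This is the meaning of reachability encoded in constraints (C12) and (C13) of Steinmetz et al. The policy is **proper** if $P^{\mathcal G,\pi}=1$. Its expected total cost under a cost function $c$ is $J^{c,\pi}$.

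### 2.2 Policy Properties & Their Solvability

**Definition 1** (Policy properties). A **reachability property** $\langle G,\alpha\rangle$, with $0<\alpha\le1$, requires $P^{G,\pi}\ge\alpha$. A **cost property** $\langle c,\beta\rangle$, with non-negative action costs $c$ and $\beta\ge0$, requires $J^{c,\pi}\le\beta$.

**Definition 2** (PSS). Given a task $\tau$ and a non-empty set $\Phi$ of properties, PSS asks whether some proper policy satisfies all of $\Phi$. If so, $\Phi$ is **solvable**.

We prove the following statement.

**Theorem 1** (Steinmetz et al. 2024, Theorem 2). *PSS is EXP-complete for $|\Phi|=1$. It is NEXP-complete for $|\Phi|\ge2$, whether $|\Phi|$ is fixed or part of the input.*

Beyond elementary facts about finite Markov chains, we use two published results.

- **Alternation** (Chandra, Kozen, and Stockmeyer 1981). EXP is the class of languages accepted by alternating Turing machines in polynomial space.
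- **Linear programming** (Schrijver 1986). Let $Q=\{x\ge0\mid Ax=b\}$. At a vertex of $Q$, the columns of $A$ belonging to positive coordinates are linearly independent. If $Q\neq\emptyset$, every linear function bounded below on $Q$ attains its minimum at a vertex. Rational linear programs and linear equation systems can be solved in polynomial time.

## 3 Lower Bounds via Probabilistic Programs

Both reductions are stated as programs. We first recall how programs become planning tasks, and then treat one and two properties in turn.

### 3.1 Background: Programs as Planning Tasks

A **program** is a one-tape, polynomial-space Turing machine that can toss coins and offer choices. An *instruction* applies in a control state $q$ when reading a symbol $\gamma$. It lists either one move, or two moves of probability 1/2 each. A *move* $\langle q',\gamma',d\rangle$ gives the next control state, the symbol written, and the head shift. A *choice* occurs when several instructions apply. There are three halting control states, $\mathit{return}_0$, $\mathit{return}_1$, and $\mathit{fail}$, which have no instructions.

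We use Bylander's (1994) encoding of Turing machines. Suppose that the program uses only cells $1,\dots,\ell$ on input $z$. The task has the variables $\mathit{state}$, $\mathit{head}\in\{0,\dots,\ell+1\}$, $\mathit{cell}_1,\dots,\mathit{cell}_\ell$, and $\mathit{done}$. For each instruction and each $1\le i\le\ell$, there is a unit-cost action with precondition

$$\mathit{state}=q,\quad \mathit{head}=i,\quad \mathit{cell}_i=\gamma .$$

Each move of the instruction becomes, with the same probability, the outcome

$$\mathit{state}=q',\quad \mathit{head}=i+d,\quad \mathit{cell}_i=\gamma',\quad \mathit{done}=[\,q'\in\{\mathit{return}_0,\mathit{return}_1\}\,].$$

The initial state is the starting configuration with $\mathit{done}=0$, and the goal is $\mathit{done}=1$.

For a fixed program, this task is computable from $z$ in polynomial time. Its reachable states and transitions are exactly the program's reachable configurations and steps. A policy thus resolves the program's choices, and it is proper iff the program returns a value with probability 1.

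### 3.2 One Property

As in Littman (1997), we let chance play the opponent. Take a polynomial-space alternating machine with binary branching for a language in EXP. By adding a step counter, we may assume that all its branches halt. Turn existential branches into choices and universal branches into coin tosses. Return 1 on acceptance and fail on rejection.

Consider the policy that moves to an accepting successor whenever it is offered one, and that acts until the machine halts. By induction on the maximal remaining running time, it returns with certainty from every accepting configuration. By the same induction, from a non-accepting configuration every policy terminates outside the goal with positive probability. So a proper policy exists iff the machine accepts. Every proper policy satisfies $\Phi=\{\langle\mathcal G,1\rangle\}$, which gives:

**Proposition 1.** *PSS with one property is EXP-hard.*

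### 3.3 Two Properties

We first write acceptance as a condition on pairs of positions. This is the usual computation table (Cook 1971).

**Lemma 1.** *For every $L\in\mathrm{NEXP}$ there are a polynomial $n=n(|z|)$ and a predicate $R_z$, computable in polynomial time from $z$ and its arguments, such that $z\in L$ iff some $f\colon\{0,1\}^n\to\{0,1\}^n$ satisfies*

$$R_z(u,f(u),v,f(v))\quad\text{for all }u,v\in\{0,1\}^n. \tag{1}$$

*Proof.* Take a nondeterministic machine for $L$ with tape cells $0,1,2,\dots$ that needs fewer than $2^m$ steps, for a polynomial $m=m(|z|)$. Give its accepting state idle transitions. Let $n=2m$, and read $u$ as a pair $(t,i)$ with $0\le t,i<2^m$. Read the label $f(u)$ as a triple $(\delta,h,\gamma)$. It says that step $t$ applies transition $\delta$ with the head at $h<2^m$, and that cell $i$ holds $\gamma$ before this step. Enlarging $m$ if necessary, such triples fit into $n$ bits.

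The predicate $R_z(u,y,v,y')$ requires that $y$ and $y'$ encode triples. Writing $u=(t,i)$ and $y=(\delta,h,\gamma)$, it further requires:

- (a) If $v$ also has time $t$, then $y'$ has the same $\delta$ and $h$.
- (b) If $i=h$, then $\delta$ reads $\gamma$.
- (c) If $v=(t+1,i)$, then $y'$ has the source state and head position that result from applying $\delta$ at $h$. Its symbol is the one written by $\delta$ if $i=h$, and $\gamma$ otherwise.
- (d) If $t=0$, then the source state of $\delta$ is initial, $h=0$, and $\gamma$ is the initial content of cell $i$. If $t=2^m-1$, then the source state of $\delta$ is accepting.

An accepting run yields an $f$ satisfying (1). Conversely, suppose that $f$ satisfies (1). By (a), it assigns one configuration and one transition to each time. The transition is applicable by (b) and produces the next configuration by (c). By (d), this is an accepting run on $z$. ∎

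Algorithm 1 lets a policy supply $f$. For $n$-bit strings $u,v,y$, we write $\langle u,v,y\rangle$ for the integer whose $3n$-bit representation is their concatenation.

---

**Algorithm 1:** The program for $L$, on input $z$.

1. Draw $u\in\{0,1\}^n$ uniformly; then **choose** $y\in\{0,1\}^n$.
2. Draw $v\in\{0,1\}^n$ uniformly; then **choose** $y'\in\{0,1\}^n$.
3. If $R_z(u,y,v,y')$ is false, **fail**.
4. Toss a coin.
5. On heads, **return** 1 with probability $2^{-\langle u,v,y'\rangle}$, and 0 otherwise.
6. On tails, **return** 0 with probability $2^{-\langle v,u,y\rangle}$, and 1 otherwise.

---

The strings are drawn or chosen bit by bit and remain on the tape. An event of probability $2^{-k}$ is produced by tossing $k$ coins and testing whether all show heads. This takes only a $3n$-bit counter. The program therefore runs in polynomial space, and it halts whatever the coins and choices are. Let $\tau_z$ be its planning task, and let

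$$\Phi=\{\phi_0,\phi_1\},\qquad \phi_j=\langle\{\mathit{state}=\mathit{return}_j\},\,1/2\rangle .$$

**Lemma 2.** *$\Phi$ is solvable in $\tau_z$ iff some $f$ satisfies (1).*

*Proof.* Only halted configurations are goal states, so it suffices to consider policies that act until the program halts. Such a policy is deterministic, so its choices are functions of the coins tossed before them:

$$y=f(u),\qquad y'=g(u,v).$$

Conversely, every pair $f,g$ arises from such a policy, because the bits drawn and chosen so far are part of the state. The policy is proper iff line 3 never fails, that is, iff

$$R_z(u,f(u),v,g(u,v))\quad\text{for all }u,v. \tag{2}$$

For a proper policy, the two return probabilities sum to 1. It thus satisfies $\Phi$ iff its probability $p$ of returning 1 equals 1/2. By lines 4–6,

$$
\begin{aligned}
p&=\frac1{4^n}\sum_{u,v}\Big(\tfrac12\,2^{-\langle u,v,g(u,v)\rangle}+\tfrac12\big(1-2^{-\langle v,u,f(u)\rangle}\big)\Big)\\
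&=\frac12+\frac1{2\cdot4^n}\Big(\sum_{u,v}2^{-\langle u,v,g(u,v)\rangle}-\sum_{u,v}2^{-\langle u,v,f(v)\rangle}\Big),
\end{aligned}
$$

where the names $u$ and $v$ were swapped in the last sum.

Within each of the last two sums, the exponents are distinct, because their first $2n$ bits spell out $u$ and $v$. Finite binary expansions are unique, so the sums are equal iff they have the same set of exponents. Hence $p=1/2$ iff

$$g(u,v)=f(v)\quad\text{for all }u,v. \tag{3}$$

Finally, some pair $f,g$ satisfies (2) and (3) iff some $f$ satisfies (1). ∎

To obtain exactly $k>2$ properties, add $k-2$ cost properties with the zero cost function and the bounds $1,\dots,k-2$. Every proper policy satisfies them. Lemmas 1 and 2 therefore yield:

**Proposition 2.** *For every fixed $k\ge2$, PSS with $k$ properties is NEXP-hard.*

The types of the two properties do not matter. Let the program return only through one-move instructions, and let $c_j$ charge 1 for the actions returning $1-j$ and 0 for all others. A proper policy then satisfies $\phi_j$ iff it satisfies the cost property $\langle c_j,1/2\rangle$. So either or both of the reachability properties can be replaced by cost properties.

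## 4 Upper Bounds via Occupation Measures

Both algorithms work on the explicit state space, which can be built in exponential time. They use the classical description of a policy by its expected action counts (e.g., Altman 1999). We prove the part we need, allowing for zero-cost cycles, dead ends, and goal states that can be left.

### 4.1 Background: Properties as Linear Inequalities

Give every goal state an additional action $\mathit{stop}$, with cost 0 and $\mathcal T(s,\mathit{stop},s')=0$ for all $s'$. It stands for terminating in that state. Let $Q$ be the set of vectors $x\ge0$, indexed by the pairs of a state and an applicable action, that satisfy

$$\sum_a x_{s,a}-\sum_{s',a}\mathcal T(s',a,s)\,x_{s',a}=[s=s_0]\qquad\text{for all states }s. \tag{4}$$

For a proper policy $\pi$, let $x^\pi_{s,a}$ be the expected number of executions of $a$ in $s$. These numbers are finite, since a finite Markov chain that terminates almost surely does so in finite expected time. Every visit to a state is either the initial one or follows a transition, so $x^\pi\in Q$.

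For proper policies, each property is equivalent to an inequality

$$w\cdot x^\pi\le b\qquad\text{with } w\ge0. \tag{5}$$

For $\langle c,\beta\rangle$, take $w_{s,a}=c(a)$ and $b=\beta$. For $\langle G,\alpha\rangle$, take $w_{s,a}=[a=\mathit{stop}\text{ and }s\text{ violates }G]$ and $b=1-\alpha$.

### 4.2 Deciding PSS

**Lemma 3.** *Every vertex $x$ of $Q$ equals $x^\pi$ for some proper policy $\pi$.*

*Proof.* Call a pair $(s,a)$ *used* if $x_{s,a}>0$, and let $U$ be the set of states with a used pair. By (4), $U$ contains $s_0$ and every possible successor of a used pair. The columns of (4) belonging to used pairs therefore vanish outside the rows in $U$. They are linearly independent, so there are at most $|U|$ of them. Thus each $s\in U$ has exactly one used pair $(s,a_s)$. Let $\pi$ select $a_s$ in $s$, terminating if $a_s=\mathit{stop}$.

Define the $U\times U$ matrix $M$ by $M_{s',s}=\mathcal T(s,a_s,s')$. Let $e$ be the unit vector of $s_0$, and let $\bar x_s=x_{s,a_s}$. The used columns form the matrix $I-M$, which is hence invertible, and (4) reads $\bar x=e+M\bar x$. Iterating this equation gives $\bar x\ge\sum_{t=0}^{r}M^te$ for every $r$. So the vector $\sum_{t\ge0}M^te$ of expected visit counts under $\pi$ is finite, and $\pi$ terminates almost surely.

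Since $\pi$ stays in $U$, it terminates only by $\mathit{stop}$, and so only in goal states. It is therefore proper. Its visit counts solve the same invertible system as $\bar x$, whence $x^\pi=x$. ∎

For a single property of the form (5), minimize $w\cdot x$ over $Q$. If $Q$ is empty, there is no proper policy. Otherwise, the objective is bounded below by 0, so its minimum is attained at a vertex. By Lemma 3, it is attained by a proper policy. Since $Q$ contains $x^\pi$ for every proper $\pi$, the property is solvable iff this minimum is at most $b$. The linear program has exponential size and can be solved in exponential time.

For any number of properties, guess $\pi$ as an exponentially large table. It is proper iff every state it reaches has a path under $\pi$ to a terminal goal state, which graph search can check. In that case, define $M$ and $e$ as above on the states it reaches. Then $M^t\to0$, so the visit counts are $(I-M)^{-1}e$. Compute them exactly, in time polynomial in the size of the explicit system, and check (5) for each property. We have shown:

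**Proposition 3.** *PSS is in NEXP. With one property, it is in EXP.*

Propositions 1, 2, and 3 together prove Theorem 1. ∎

## 5 Conclusion

With one property, PSS is the optimization of a linear function, for which deterministic policies suffice. With two, it can prescribe a probability exactly. In a factored task that probability has exponentially many binary digits, enough to check every prediction that a deterministic policy makes about its own choices. This yields NEXP-hardness already for tasks with an acyclic reachable state space, fair coin tosses as the only randomness, and both thresholds equal to 1/2. The reduction relies on the thresholds being met exactly, as PSS demands, and does not address variants that tolerate small violations.
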